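# A Short Proof That Vote Likelihoods on Social Networks Are Hard to Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

In the independent conversations model, every pair of neighbors in a social network reaches a noisy verdict on which of two alternatives is correct, and each voter follows the majority of her verdicts. Conitzer (2013) showed that the likelihood of the resulting votes is #P-hard to compute. His reduction from counting perfect matchings surrounds the vertices of a bipartite graph with auxiliary voters.

We give a reduction with no auxiliary voters: take a 3-regular bipartite graph, add a cycle through one side, and let the two sides vote differently. This proves the theorem for every fixed rational probability $p\in(1/2,1)$ of a correct verdict, even when every voter has three or five neighbors. A second, independent argument shows that, for the same values of $p$, the problem stays hard on planar bipartite networks of maximum degree five.

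## Introduction

Some elections are held to find out which alternative is better. Each vote is then a piece of evidence, and it makes sense to select the alternative under which the evidence is most probable. This idea goes back to Condorcet (1785). When voters err independently, the required probability is a simple product. But voters talk to each other, and two ballots may reflect the same misleading conversation. An organizer who sees only the ballots must account for all the ways in which the conversations could have gone.

Conitzer (2013) introduced a model of this situation and proved that computing the probability of the ballots in it is #P-hard. In this paper, we will see that this follows from a very small construction. We will arrange the network so that every voter can obtain her majority only by the narrowest possible margin. The explanations of the votes will then be the perfect matchings of a given graph, and they will all be equally probable.

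## Background

We begin with the model, and then describe the earlier proof and what we take from it.

### The Independent Conversations Model

The alternatives are $1$ and $-1$, and one of them, $c$, is correct.

**Definition 1** (Conitzer 2013). *A social network is a simple graph $G=(V,E)$ in which all degrees are odd. Each edge $e$ independently receives a label $A_e$, equal to $c$ with probability $p>1/2$ and to $-c$ otherwise. The vote $A_v$ of a vertex $v$ is the majority label on the edges at $v$. An edge profile $A_E=(A_e)_{e\in E}$ is* consistent *with a vote profile $A_V=(A_v)_{v\in V}$ if it produces those votes. The likelihood of an alternative $\hat c$ is*

$$P(A_V\mid \hat c)=\sum_{A_E\text{ consistent with }A_V} p^{k(A_E)}(1-p)^{|E|-k(A_E)},$$

*where $k(A_E)$ counts the edges labeled $\hat c$.*

The problem is to compute this number from $G$, $A_V$, and $\hat c$. Throughout, $p$ is any fixed rational number in $(1/2,1)$, and hardness refers to polynomial-time Turing reductions.[^1] Other models of voting on networks are studied by Procaccia, Shah, and Sodomka (2015) and by Doucette et al. (2019).

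[^1]: Hardness for fixed $p$ implies hardness when $p$ is part of the input. Rationality serves only to let the output be written down exactly; our formulas hold for all real $p\in(0,1)$. The noiseless case $p=1$ is trivial.

### Review: A Reduction That Uses Auxiliary Voters

The only earlier proof of which we are aware is Conitzer's. It starts from the theorem that counting perfect matchings in bipartite graphs is #P-hard (Valiant 1979). A left vertex of degree $d$ votes $1$ and receives $d-1$ new leaves that vote $1$. A right vertex of degree $d$ votes $-1$ and receives $d-1$ leaves that vote $1$ and two that vote $-1$. Each leaf dictates the label of its edge, which shifts the threshold of its neighbor. Among the original edges, a left vertex then needs at least one labeled $1$, and a right vertex tolerates at most one. Counting from both sides shows that these edges form a perfect matching.

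We will keep this count, which is Conitzer's idea, and dispense with all three families of leaves. Our source problem is the standard 3-regular case: *counting perfect matchings in simple 3-regular bipartite graphs is #P-hard* (Dagum and Luby 1992, Theorem 6.2). Cai, Fan, and Liu (2021) apply a similar count to these graphs for a different problem. We will also explain how to manage with Valiant's theorem alone.

## A Reduction Without Auxiliary Voters

### Adding a Cycle

A voter who has three neighbors and votes $-1$ already tolerates at most one edge labeled $1$. So the right side of a 3-regular graph needs no modification. The left voters need two more conversations each, and they can have these with one another. Nothing has to be built to dictate how the extra conversations turn out, because the count that produces the matching also determines their labels.

**Example 1.** *Take $K_{3,3}$ and join its three left vertices in a triangle. Suppose the left side votes $1$ and the right side votes $-1$. The right side allows at most three crossing edges labeled $1$. Each left voter needs at least one of them, so she gets exactly one, and she must complete her majority with both of her triangle edges. Thus there are six consistent edge profiles, one per perfect matching, and the likelihood is $6p^6(1-p)^6$.*

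### Computational Hardness

The same reasoning works in general.

**Theorem 1.** *For every fixed rational $p\in(1/2,1)$, it is #P-hard to compute $P(A_V\mid\hat c)$ in the independent conversations model, even if every voter has three or five neighbors.*

*Proof.* Let $H$ be a simple 3-regular bipartite graph with sides $L$ and $R$, so that $|L|=|R|=n\ge 3$. Form the network by adding a cycle $C$ through the vertices of $L$. Let $L$ vote $1$ and let $R$ vote $-1$.

Given a consistent edge profile, let $M$ be the set of edges of $H$ labeled $1$. A voter in $L$ has at least three of her five edges labeled $1$, so she meets $M$ at least once. A voter in $R$ has at most one of her three edges labeled $1$, so she meets $M$ at most once. Hence $n\le |M|\le n$, and $M$ is a perfect matching. Each voter in $L$ therefore needs both of her cycle edges, so the edges labeled $1$ are exactly $C\cup M$. Conversely, for any perfect matching $M$ of $H$, labeling $C\cup M$ with $1$ and the other edges with $-1$ produces the given votes.

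Each of these profiles has $2n$ edges of each label. Writing $\mathrm{pm}(H)$ for the number of perfect matchings, we obtain, for either $\hat c$,

$$P(A_V\mid\hat c)=\bigl(p(1-p)\bigr)^{2n}\,\mathrm{pm}(H).$$

One division recovers $\mathrm{pm}(H)$. $\square$

For comparison, on the same graph $H$, the earlier reduction still introduces $6n$ auxiliary voters.

**Remark.** The result of Dagum and Luby saves only two routine preprocessing steps. To start from Valiant's theorem instead, take any bipartite graph with equal sides of size at least three.

1. While some vertex has degree $d>3$, replace it by a path $w',x,w''$, giving two of its edges to $w'$ and the other $d-2$ to $w''$. This standard splitting keeps the graph bipartite with equal sides and lowers $\sum_v\max(0,\deg v-3)$ by one. It preserves the number of perfect matchings, because $x$ is matched to one of $w',w''$ and the other must use an old edge. Call the resulting graph $H$, with sides $L,R$ of size $n$.
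2. Bring every degree in $L\cup R$ up to three by attaching leaves that vote $-1$.

The leaf edges must be labeled $-1$, so the argument above applies unchanged: the consistent profiles are those whose edges labeled $1$ form a set $C\cup M$. This gives $P(A_V\mid 1)=p^{2n}(1-p)^{|E|-2n}\,\mathrm{pm}(H)$, and hence hardness on networks with degrees one, three, and five.

### Planar Networks Are Hard as Well

The proof of Conitzer's theorem is now complete. Neither his reduction nor ours settles the planar case, however, since perfect matchings in planar graphs can be counted in polynomial time (Kasteleyn 1967). For this case we use another source problem.

An orientation of a graph is *Eulerian* if each vertex has equal indegree and outdegree. Counting these orientations is #P-hard (Mihail and Winkler 1996), and it remains so for planar 4-regular graphs, with loops and parallel edges allowed (Guo and Williams 2013, Theorem 3.7 of the full version). We will encode the direction of an edge by opposite labels on its two halves, a standard device that Guo and Williams also use.

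**Theorem 2.** *For every fixed rational $p\in(1/2,1)$, it is #P-hard to compute $P(A_V\mid\hat c)$ in the independent conversations model, even on planar bipartite networks of maximum degree five.*

*Proof.* Take a planar 4-regular graph and delete its loops, which changes the number of Eulerian orientations by a known factor. Call the result $H=(U,F)$. Subdivide every edge once. Let the vertices of $U$ vote $1$ and let the midpoints vote $-1$. Finally, attach to each of these voters one leaf that votes as she does. The network is simple, planar, and bipartite, and its degrees are odd and at most five.

In a consistent profile, each leaf edge carries the vote of its leaf. For a voter $x$ that is a vertex of $U$ or a midpoint, let $s(x)$ be the sum of the labels on her other edges. This sum is even, so her leaf edge only breaks ties. The remaining conditions for consistency are therefore $s(u)\ge0$ for every $u\in U$ and $s(m)\le0$ for every midpoint $m$. But $\sum_u s(u)=\sum_m s(m)$, since both sides add up the labels of all half-edges. So the conditions hold if and only if every $s(x)$ is zero.

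At a midpoint, this says that exactly one half of the edge is labeled $1$; orient the edge toward that end. At a vertex of $U$, it then says that indegree equals outdegree. Thus consistent profiles correspond bijectively to Eulerian orientations of $H$. Each has $|U|+|F|$ edges labeled $1$ and $2|F|$ edges labeled $-1$. Hence $P(A_V\mid1)$ is the number of Eulerian orientations multiplied by $p^{|U|+|F|}(1-p)^{2|F|}$. $\square$

## Conclusion

Adding a single cycle to a 3-regular bipartite graph turns its number of perfect matchings, up to an explicit factor, into a likelihood in the independent conversations model. The reason is that no voter has a conversation to spare. The same phenomenon turns Eulerian orientations into edge profiles, which gives hardness on planar networks.

Like the original theorem, these results concern the value of the likelihood. They do not show that it is hard to decide which of the two likelihoods is larger; in the networks of Theorem 1, the two are in fact equal. A hardness proof for that question would need networks whose consistent edge profiles differ in their number of edges labeled $1$.

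## References

Cai, J.-Y.; Fan, A. Z.; and Liu, Y. 2021. Bipartite 3-regular counting problems with mixed signs. arXiv:2110.01173.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris: L'Imprimerie Royale.

Conitzer, V. 2013. The maximum likelihood approach to voting on social networks. In *Proceedings of the 51st Annual Allerton Conference on Communication, Control, and Computing*. Also presented at COMSOC 2014.

Dagum, P., and Luby, M. 1992. Approximating the permanent of graphs with large factors. *Theoretical Computer Science* 102(2):283–305.

Doucette, J. A.; Tsang, A.; Hosseini, H.; Larson, K.; and Cohen, R. 2019. Inferring true voting outcomes in homophilic social networks. *Autonomous Agents and Multi-Agent Systems* 33.

Guo, H., and Williams, T. 2013. The complexity of planar Boolean #CSP with complex weights. In *Proceedings of the 40th International Colloquium on Automata, Languages, and Programming (ICALP)*. Full version: arXiv:1212.2284.

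Kasteleyn, P. W. 1967. Graph theory and crystal physics. In Harary, F., ed., *Graph Theory and Theoretical Physics*. Academic Press. 43–110.

Mihail, M., and Winkler, P. 1996. On the number of Eulerian orientations of a graph. *Algorithmica* 16:402–414.

Procaccia, A. D.; Shah, N.; and Sodomka, E. 2015. Ranked voting on social networks. In *Proceedings of the 24th International Joint Conference on Artificial Intelligence (IJCAI)*.

Valiant, L. G. 1979. The complexity of computing the permanent. *Theoretical Computer Science* 8:189–201.
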